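# Cellwise Smoothness Gives the Exact Complexity Exponent of Inexact Accelerated Proximal Gradient with Dual ISTA for Semialgebraic Regularizers

Claude

*Autonomous unpublished manuscript*

**Abstract**

The inexact accelerated proximal gradient method for $f(x)+\omega(Ax)$, with ISTA on the dual proximal problem as its inner loop, has total complexity $\mathcal O(\varepsilon^{-1/2}\ln(1/\varepsilon))$ when $\omega$ is conic polyhedral. We determine how far this extends.

Let $\varphi$ be convex, Lipschitz and semialgebraic, and consider all regularizers $\sum_i\varphi(b_i+A_ix)$. They all have a dual error bound of order $\nu\in(0,1]$, uniform over bounded sets of proximal centers, if and only if $\nabla\varphi$ is $\nu$-Hölder on bounded subsets of the cells of a finite hyperplane arrangement.

The best such $\nu$ (zero if there is none) gives the exact exponent of the inner loop, in the worst case over matrices, shifts, centers and initial dual points. The exponent is $\frac{1-\nu}{1+\nu}$ if $\varphi$ is differentiable and $1-\nu$ otherwise. For a constant step and absolute tolerances we deduce the exact exponent of the total complexity. The near optimal rate holds for all these regularizers exactly when $\nu=1$, which includes piecewise linear-quadratic $\varphi$. For non-polyhedral semialgebraic norms, the lower bound holds for every initial dual point chosen independently of the center.

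**2020 Mathematics Subject Classification:** Primary 90C25, 90C60; Secondary 49J52, 14P10. **Keywords:** error bound, inexact proximal gradient, hyperplane arrangement, complexity lower bound.

## 1 Introduction

**Notations.** We write $\omega^\star$ for the Fenchel conjugate, $\omega'(u;h)$ for the directional derivative, and $\operatorname{dist}(v|S)$ for the Euclidean distance from $v$ to $S$. The letters $c,C$ are positive constants that may change between lines. They may depend on the regularizer, the algorithm parameters and the bounded set under discussion. We write $a\asymp b$ when $ca\le b\le Ca$. The inner tolerance is $\epsilon$ and the final accuracy is $\varepsilon$.

### 1.1 The dual of the proximal problem

We minimize $F(x)=f(x)+\omega(Ax)$, where $f$ is convex with $L$-Lipschitz gradient. As in total variation and the group lasso, $\omega$ applies one function to many blocks.

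**Definition 1.1 ($\varphi$-model)** *Let $\varphi:\mathbb R^d\to\mathbb R$ be convex and globally Lipschitz. A $\varphi$-model is a pair $(\omega,A)$, where $\omega(u)=\sum_i\varphi(b_i+u_i)$ is a finite sum over blocks $u_i\in\mathbb R^d$ of $u\in\mathbb R^m$, the $b_i$ are fixed shifts, and $A\in\mathbb R^{m\times n}$.*

Let $M>0$ be a Lipschitz constant of $\omega$, so that $\|v\|\le M$ on $\operatorname{dom}\omega^\star$. Fix $\lambda=1/L$. The proximal problem with *center* $y$ has the dual objective
$$\Psi_y(v):=\tfrac1{2\lambda}\|\lambda A^\top v-y\|^2+\omega^\star(v)-\tfrac1{2\lambda}\|y\|^2 .$$
Put $S_y:=\operatorname{argmin}\Psi_y$, $\Delta_y:=\Psi_y-\min\Psi_y$ and $z_y(v):=y-\lambda A^\top v$. With $D(u,v):=\omega(u)+\omega^\star(v)-\langle u,v\rangle$, the duality gap of $(z_y(v),v)$ is
$$\mathbf G_y(v):=D(Az_y(v),v)\ge\Delta_y(v).$$

Let $\bar z=\operatorname{prox}_{\lambda\omega\circ A}(y)$, $\bar u=A\bar z$ and $\bar v\in S_y$. Fenchel duality and expansion of the square give
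$$e\in\partial\Psi_y(v)\iff v\in\partial\omega(Az_y(v)+e),\tag{1.1}$$
$$S_y=\{v\in\partial\omega(\bar u):z_y(v)=\bar z\}\ne\emptyset,\tag{1.2}$$
$$\Delta_y(v)=D(\bar u,v)+\tfrac\lambda2\|A^\top(v-\bar v)\|^2 .\tag{1.3}$$
For $u=Az_y(v)+e$ we also have
$$\langle v-\bar v,u-\bar u\rangle=\langle v-\bar v,e\rangle-\lambda\|A^\top(v-\bar v)\|^2\le\|e\|\,\|v-\bar v\|.\tag{1.4}$$

### 1.2 The inner loop and the uniform error bound

Choose $\tau>0$ with $\tau\ge\lambda\|A\|^2$, by any rule that depends on $A$ only through $\|A\|$.

**Definition 1.2 (dual ISTA)** *Given $v^0\in\operatorname{dom}\omega^\star$, let*
$$v^{j+1}=\operatorname{prox}_{\omega^\star/\tau}\big(v^j+\tau^{-1}Az_y(v^j)\big),\qquad s^j:=v^{j+1}-v^j.$$
*Let $J(\epsilon;y,v^0)$ be the first $j$ with $\mathbf G_y(v^j)\le\epsilon$. For a bounded set $Y$, let $J_Y(\epsilon)$ be its supremum over $y\in Y$ and $v^0\in\operatorname{dom}\omega^\star$.*

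**Lemma 1.3 (basic properties)**

(i) *Two runs with centers $y,\tilde y$ satisfy*
$$\|v^{j+1}-\tilde v^{j+1}\|^2\le\|v^j-\tilde v^j\|^2-\tfrac\lambda\tau\|A^\top(v^j-\tilde v^j)\|^2+\tfrac1{\lambda\tau}\|y-\tilde y\|^2.$$
*In particular, $\|s^{j+1}\|^2\le\|s^j\|^2-\frac\lambda\tau\|A^\top s^j\|^2$.*

(ii) *The iterates converge to a point of $S_y$. Moreover $\frac\tau2\|s^j\|^2\le\Delta_y(v^j)-\Delta_y(v^{j+1})$, and $\Delta_y(v^j)\le\frac\tau{2j}\operatorname{dist}(v^0|S_y)^2$ for $j\ge1$.*

(iii) *The set $\partial\Psi_y(v^{j+1})$ contains a vector of norm at most $\tau\|s^j\|$. Every $e\in\partial\Psi_y(v^0)$ has $\|e\|\ge\tau\|s^0\|$.*

*Proof.* For (i), put $h=v^j-\tilde v^j$, $a=\lambda A^\top h$ and $w=y-\tilde y$. Then
$$\|v^{j+1}-\tilde v^{j+1}\|^2\underset{(1)}\le\|h+\tau^{-1}A(w-a)\|^2\underset{(2)}\le\|h\|^2+\frac{2\langle a,w-a\rangle+\|w-a\|^2}{\lambda\tau}.$$
Step (1) is nonexpansiveness and step (2) uses $\tau\ge\lambda\|A\|^2$. The numerator equals $\|w\|^2-\|a\|^2$.

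Item (ii) is standard [2, Chapter 10]. For (iii), the optimality condition of the proximal step gives $(\lambda AA^\top-\tau I)s^j\in\partial\Psi_y(v^{j+1})$. Also $v^0=\operatorname{prox}_{\omega^\star/\tau}(v^0+\tau^{-1}(Az_y(v^0)+e))$ by (1.1), and nonexpansiveness finishes the proof. ∎

**Definition 1.4 (uniform error bound)** *Let $\nu\in[0,1]$. A model satisfies $\mathrm{EB}(\nu)$ if for every bounded $Y$ there is $C$ such that*
$$\operatorname{dist}(v|S_y)\le C\|e\|^\nu\qquad\text{whenever }y\in Y\text{ and }e\in\partial\Psi_y(v).$$

**Remark 1.5** $\mathrm{EB}(0)$ always holds. Lemma 1.3(iii) is valid for any $v^0\in\mathbb R^m$. It shows that $\mathrm{EB}(1)$ is the gradient mapping error bound of [1, Assumption 3.1], with a constant independent of $y\in Y$. This independence matters because the center moves at every outer iteration.

### 1.3 Cellwise smooth functions

The *cells* of a finite family of affine hyperplanes are the connected components of the complement of its union.

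**Definition 1.6 (cellwise smoothness)** *Let $\nu\in(0,1]$. A convex function is cellwise $C^{1,\nu}$ if, for some finite family of hyperplanes, it is differentiable on each cell and its gradient is $\nu$-Hölder on each bounded subset of each cell. Let $\nu(\varphi)$ be the supremum of these $\nu$, and $0$ if there are none. Put*
$$\theta(\varphi):=\begin{cases}\dfrac{1-\nu(\varphi)}{1+\nu(\varphi)}&\text{if }\varphi\text{ is differentiable on }\mathbb R^d,\\[2mm] 1-\nu(\varphi)&\text{otherwise.}\end{cases}$$

**Fact 1.7 (standard tools)**

(i) *(Hoffman [8].) Given matrices $B$ and $A$, there is $C$ with the following property. Whenever $\{q:Bq\le b,\ A^\top q=w\}$ is nonempty, each $q$ with $Bq\le b$ lies within $C\|A^\top q-w\|$ of it. The constant does not depend on $b$ or $w$.*

(ii) *(Brøndsted and Rockafellar [5].) If $D(\bar u,v)\le\Delta$ and $r>0$, there are $u$ and $v'\in\partial\omega(u)$ with $\|u-\bar u\|\le r$ and $\|v'-v\|\le\Delta/r$.*

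(iii) *(See [3].) Sets defined by first-order formulas from semialgebraic data are semialgebraic. A semialgebraic function on $\mathbb R^d$ is $C^2$ on a dense open set with finitely many components. A semialgebraic set with empty interior lies in the zero set of a nonzero polynomial. A nonnegative semialgebraic function of $t>0$ either vanishes near $0$ or is asymptotic to some $ct^a$ as $t\downarrow0$.*

### 1.4 Literature reviews

Schmidt et al. [13] and Villa et al. [15] analyzed acceleration with inexact proximal steps. The draft [1] proposes a dual error bound to make the inner loop converge linearly. It treats the $\ell_1$ norm through Necoara et al. [11] and leaves its piecewise linear-quadratic (PLQ) propositions blank. Li and Wang [10] prove the total complexity $\mathcal O(\varepsilon^{-1/2}\ln(1/\varepsilon))$ for conic polyhedral $\omega$. These are the closest works.

Error bounds for one fixed problem are well developed. They hold locally for PLQ functions by Robinson's theorem [12], and for further classes under conditions such as strict complementarity [6, 18]. Estimates uniform in a parameter are known for quadratic programs and polyhedral constraints [9, 17]. Yang et al. [16] give recent sufficient conditions for Lipschitz stability of solution sets with PLQ regularizers. We know of no earlier characterization of the functions whose error bound is uniform in the center for every matrix.

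We borrow several ideas. Deriving rates from Hölder error bounds is standard [4]. Recovering a growth condition from a rate appears in [11] for linear rates. The repeated squaring in Lemma 3.1 follows Sturm's example for matrix inequalities [14]. The chaining in Lemma 3.4 is classical [7].

### 1.5 Our contributions

**Theorem 1.8 (characterization of the uniform error bound)** *Let $\varphi$ be convex and Lipschitz, and let $\nu\in(0,1]$.*

(i) *If $\varphi$ is cellwise $C^{1,\nu}$, every $\varphi$-model satisfies $\mathrm{EB}(\nu)$.*

(ii) *If $\varphi$ is semialgebraic, the converse holds, and the supremum $\nu(\varphi)$ is attained when it is positive.*

**Theorem 1.9 (exact exponent of dual ISTA)** *Let $\varphi$ be convex, Lipschitz and semialgebraic, and let $\theta=\theta(\varphi)$.*

(i) *For every $\varphi$-model and bounded $Y$, we have $J_Y(\epsilon)=\mathcal O(\ln(1/\epsilon))$ if $\theta=0$, and $J_Y(\epsilon)=\mathcal O(\epsilon^{-\theta})$ otherwise.*

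(ii) *For every $\beta\in(0,\theta)$ there are a $\varphi$-model and a bounded $Y$ with $\limsup_{\epsilon\downarrow0}\epsilon^\beta J_Y(\epsilon)=\infty$.*

Theorem 4.3 removes the worst case over $v^0$ for non-polyhedral semialgebraic norms. Theorem 5.2 treats the outer loop with a constant step and absolute tolerances of order $k^{-2-p}$, where $p>1$. Its total complexity has the exact worst-case exponent $\frac12+(1+\frac p2)\theta$.

In the following examples, $\varphi_0$ is the scalar function with $\varphi_0(0)=0$ and $\varphi_0'(t)=\operatorname{sign}(t)\min(|t|,1)^{1/2}$.

| $\varphi$ | $\nu(\varphi)$ | $\theta(\varphi)$ |
|---|---|---|
| polyhedral, or Lipschitz PLQ | $1$ | $0$ |
| $\varphi_0$ | $1/2$ | $1/3$ |
| $\lvert t\rvert+\varphi_0(t)$ | $1/2$ | $1/2$ |
| any non-polyhedral semialgebraic norm | $0$ | $1$ |
| distance to the unit disc in $\mathbb R^2$ | $0$ | $1$ |

In the last row, the error bound of [1] holds at every single center (Remark 2.6). Yet the exponent is as bad as with no error bound at all.

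## 2 Cellwise smoothness gives a uniform error bound

If $\varphi$ is cellwise $C^{1,\nu}$, so is the function $\omega$ of each $\varphi$-model. Assume this through Proposition 2.4. Write the hyperplanes of $\omega$ as $\{\ell_i=0\}$, $1\le i\le N$, where each $\ell_i$ is affine with a unit gradient. We say that $u'$ is *adjacent to* $u$ if $\ell_i(u')\ell_i(u)>0$ whenever $\ell_i(u)\ne0$.

### 2.1 Subdifferentials near the hyperplanes

**Lemma 2.1 (structure of the subdifferentials)**

(i) *Each $\partial\omega(u)$ is a polytope. There is $C$, independent of $u$, such that for all $q,\bar q\in\partial\omega(u)$ some $q'\in\partial\omega(u)$ has $A^\top q'=A^\top\bar q$ and $\|q'-q\|\le C\|A^\top(q-\bar q)\|$.*

(ii) *Let $u,u'$ lie in a bounded set, with $u'$ adjacent to $u$. The Hausdorff distance between $\partial\omega(u')$ and $\operatorname{argmax}_{q\in\partial\omega(u)}\langle q,u'-u\rangle$ is at most $C\|u'-u\|^\nu$.*

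*Proof.* For a cell $\Gamma$, let $\nabla_\Gamma$ be the continuous extension of $\nabla\omega$ to $\overline\Gamma$. If $u\in\overline\Gamma$, then $\nabla_\Gamma(u)\in\partial\omega(u)$, and $\omega'(u;\cdot)=\langle\nabla_\Gamma(u),\cdot\rangle$ on the polyhedral cone $T_\Gamma(u):=\mathbb R_+(\overline\Gamma-u)$. For fixed $u$ these cones cover $\mathbb R^m$. Hence
$$\partial\omega(u)=\operatorname{conv}\{\nabla_\Gamma(u):u\in\overline\Gamma\}.\tag{2.1}$$
Only finitely many cones occur as $u$ and $\Gamma$ vary. Let $\mathcal R$ be a finite set containing generators of each. Then
$$\partial\omega(u)=\{q:\langle q,h\rangle\le\omega'(u;h)\ \ \forall h\in\mathcal R\}.$$
Only the right-hand sides depend on $u$, so Fact 1.7(i) proves (i).

The argmax in (ii) is the subdifferential of $\omega'(u;\cdot)$ at $u'-u$. Apply (2.1) to this piecewise linear function. The argmax is then the convex hull of the points $\nabla_\Gamma(u)$ with $u\in\overline\Gamma$ and $u'-u\in T_\Gamma(u)$. By adjacency, these are exactly the cells with $u'\in\overline\Gamma$. Now use (2.1) at $u'$ and the Hölder continuity of each $\nabla_\Gamma$. ∎

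The point $\bar u$ can be arbitrarily close to a hyperplane without lying on it. The next lemma moves it onto all nearby hyperplanes while staying in $\operatorname{rng}A$.

**Lemma 2.2 (a common neighbor)** *There are $\eta_0,C>0$ with the following property. If $\bar u\in\operatorname{rng}A$ and $0<\eta:=\|u-\bar u\|\le\eta_0$, then $u$ and $\bar u$ are both adjacent to some $u^\circ\in\operatorname{rng}A$ with $\|u^\circ-\bar u\|\le C\eta$.*

*Proof.* For an index set $\mathcal I$, let $V_{\mathcal I}$ be the set of points of $\operatorname{rng}A$ where all $\ell_i$, $i\in\mathcal I$, vanish. If it is empty, the affine map $x\mapsto(\ell_i(Ax))_{i\in\mathcal I}$ stays a positive distance from $0$. Otherwise $\operatorname{dist}(Ax|V_{\mathcal I})$ is at most a constant times the norm of this map at $x$. So there are $\kappa\ge1$ and $\bar r>0$ such that, for all $\mathcal I$, all $\bar u\in\operatorname{rng}A$ and $0<r\le\bar r$,
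$$|\ell_i(\bar u)|\le r\ \ \forall i\in\mathcal I\quad\Longrightarrow\quad V_{\mathcal I}\neq\emptyset\ \text{ and }\ \operatorname{dist}(\bar u|V_{\mathcal I})\le\kappa r.$$

Put $\eta_0=(2\kappa)^{-N}\bar r$ and $r_j=(2\kappa)^j\eta$. One of the intervals $(r_j,r_{j+1}]$, $0\le j\le N$, contains none of the $N$ numbers $|\ell_i(\bar u)|$. Let $\mathcal I=\{i:|\ell_i(\bar u)|\le r_j\}$ and choose $u^\circ\in V_{\mathcal I}$ within $\kappa r_j$ of $\bar u$. For $i\notin\mathcal I$ we have $|\ell_i(\bar u)|>2\kappa r_j$. Thus $\ell_i$ has the same strict sign at $\bar u$, $u$ and $u^\circ$. ∎

**Lemma 2.3 (stability of multipliers)** *Let $\bar u$ lie in a bounded subset of $\operatorname{rng}A$. If $\bar v\in\partial\omega(\bar u)$ and $v\in\partial\omega(u)$, some $v'\in\partial\omega(\bar u)$ satisfies $A^\top v'=A^\top\bar v$ and*
$$\|v'-v\|\le C\xi,\qquad \xi:=\|u-\bar u\|^\nu+\|A^\top(v-\bar v)\|.$$

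*Proof.* If $u=\bar u$, use Lemma 2.1(i). If $\|u-\bar u\|>\eta_0$, take $v'=\bar v$. Otherwise take $u^\circ$ from Lemma 2.2. Let $Q=\partial\omega(u^\circ)$, and let $E$ be the face of $Q$ that maximizes $\langle\cdot,\bar u-u^\circ\rangle$.

By Lemma 2.1(ii) there are $q\in Q$ within $C\xi$ of $v$ and $\bar q\in E$ within $C\xi$ of $\bar v$. Lemma 2.1(i) gives $q'\in Q$ within $C\xi$ of $q$ with $A^\top q'=A^\top\bar q$. Since $\bar u-u^\circ\in\operatorname{rng}A$, this equality forces $q'\in E$.

By Lemma 2.1(ii) again, some $v''\in\partial\omega(\bar u)$ is within $C\xi$ of $q'$, and hence of $v$. Finally apply Lemma 2.1(i) at $\bar u$ to $v''$ and $\bar v$. ∎

### 2.2 The error bound and the cost of the inner loop

**Proposition 2.4 (sufficiency)** *If $\omega$ is convex, Lipschitz and cellwise $C^{1,\nu}$, then $(\omega,A)$ satisfies $\mathrm{EB}(\nu)$ for every $A$.*

*Proof.* Let $y\in Y$, so that $\bar u$ is bounded. Let $e\in\partial\Psi_y(v)$, $\delta=\operatorname{dist}(v|S_y)>0$ and $\Delta=\Delta_y(v)$. By (1.3), $D(\bar u,v)\le\Delta$ and $\|A^\top(v-\bar v)\|\le C\Delta^{1/2}$. Then
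$$\delta\underset{(1)}\le C\big(\Delta^{\frac\nu{1+\nu}}+\Delta^{\frac12}\big),\qquad\text{and so}\qquad \delta\underset{(2)}\le C\Delta^{\frac\nu{1+\nu}}\underset{(3)}\le C(\|e\|\delta)^{\frac\nu{1+\nu}}.$$
For (1), apply Fact 1.7(ii) with $r=\Delta^{1/(1+\nu)}$, then Lemma 2.3 and (1.2). Step (2) follows from (1) if $\Delta\le1$, and from $\delta\le2M$ otherwise. Step (3) is convexity. Rearranging gives $\delta\le C\|e\|^\nu$. ∎

This proves Theorem 1.8(i).

**Proposition 2.5 (upper bound for the inner loop)** *Under $\mathrm{EB}(\nu)$, we have $J_Y(\epsilon)=\mathcal O(\ln(1/\epsilon))$ if $\nu=1$, and $J_Y(\epsilon)=\mathcal O(\epsilon^{-(1-\nu)})$ if $0\le\nu<1$. If in addition $\omega$ is differentiable and cellwise $C^{1,\nu}$ with $0<\nu<1$, then $J_Y(\epsilon)=\mathcal O(\epsilon^{-(1-\nu)/(1+\nu)})$.*

*Proof.* By Lemma 1.3(i) and (ii),
$$k\|s^{2k}\|^2\le\tfrac2\tau\Delta_y(v^k)\le\operatorname{dist}(v^0|S_y)^2/k.$$
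Suppose $\|s^j\|\le r\le2M$. Lemma 1.3(iii) and $\mathrm{EB}(\nu)$ give $\operatorname{dist}(v^{j+1}|S_y)\le Cr^\nu$. Apply the displayed bound to the run starting at $v^{j+1}$. The step length is at most $r/2$ after $Cr^{\nu-1}$ further iterations.

We start from $\|s^0\|\le2M$. So after $\mathcal O(r^{\nu-1})$ iterations, or $\mathcal O(\ln(1/r))$ if $\nu=1$, the iterate $v$ has some $e\in\partial\Psi_y(v)$ with $\|e\|\le\tau r$. With $u=Az_y(v)$, (1.1) gives
$$\mathbf G_y(v)=\omega(u)-\omega(u+e)+\langle v,e\rangle\le2M\|e\|.$$
Taking $r\asymp\epsilon$ proves the first claim.

In the differentiable case $\nabla\omega$ is continuous, and any segment splits into at most $N+1$ pieces lying in closed cells. So $\nabla\omega$ is $\nu$-Hölder on bounded sets. Hence $\mathbf G_y(v)\le\langle\nabla\omega(u+e)-\nabla\omega(u),e\rangle\le C\|e\|^{1+\nu}$, and we take $r\asymp\epsilon^{1/(1+\nu)}$. ∎

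**Remark 2.6 (fixed centers)** Let $\varphi(u)=\max(0,\|u\|-1)$ on $\mathbb R^2$. For any model and any fixed $\bar u$, the set $\partial\omega(\bar u)$ is a product of points and segments. Also $\operatorname{dist}(v|\partial\omega(\bar u))\le C_{\bar u}\|u-\bar u\|$ for all $v\in\partial\omega(u)$. By Fact 1.7(i), Lemma 2.3 holds with $\nu=1$ and a constant depending on $\bar u$. The proof of Proposition 2.4 then gives an error bound of order one at each fixed center. However, $\nu(\varphi)=0$, because finitely many lines cannot cover the unit circle.

## 3 A uniform error bound forces cellwise smoothness

In this section $\varphi$ is convex, Lipschitz and semialgebraic. If $v\in S_{\tilde y}$, then $A(\tilde y-y)\in\partial\Psi_y(v)$ by (1.1). So $\mathrm{EB}(\nu)$ implies, for centers in a bounded set,
$$\operatorname{dist}(v|S_y)\le C\|y-\tilde y\|^\nu\qquad\forall v\in S_{\tilde y}.\tag{3.1}$$

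### 3.1 A chain that amplifies curvature

**Lemma 3.1 (two chains)** *Let $P\subset\mathbb R^d$ be compact, convex, semialgebraic and not a polytope, and let $K\ge1$. There are a matrix $A$ with $2K$ row blocks and $2K+1$ columns, a constant $c_0>0$, and vectors $w_t,\tilde w_t\in A^\top(P^{2K})$ for all small $t>0$, such that:*

(i) $\|w_t-\tilde w_t\|\le Ct^{2^K}$;

(ii) *if $v,\tilde v\in P^{2K}$ and both $\|A^\top v-w_t\|$ and $\|A^\top\tilde v-\tilde w_t\|$ are at most $c_0t^{2^K}$, then $\|v-\tilde v\|\ge c_0t$.*

*Proof.* The support function $\sigma$ of $P$ is $C^2$ on a dense open set with finitely many components. If its Hessian vanished there, $\nabla\sigma$ would take finitely many values there, and $P$ would be their convex hull. So there are $a,a'$ such that $\sigma$ is $C^2$ near $a$ and $\psi(t):=\sigma(a+ta')$ has $\psi''(0)>0$.

Put $q(t)=\nabla\sigma(a+ta')\in P$. By homogeneity of $\sigma$,
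$$\langle q(t),a'\rangle=\psi'(t),\qquad\langle q(t),a\rangle=\psi(t)-t\psi'(t)=\psi(0)-\chi(t),$$
where $\chi(t):=\int_0^tr\psi''(r)\,dr\asymp t^2$.

Use the variables $x_0$ and $x_j^\pm$ for $1\le j\le K$, and write $x_0^\pm=x_0$. Define the blocks of $A$ by
$$(Ax)_j^\pm=x_j^\pm a+x_{j-1}^\pm a'.$$
Set $t_1^+=t$ and $t_1^-=2t$. Define small numbers $t^\pm_{j+1}>0$ by $\psi'(t^\pm_{j+1})-\psi'(0)=\chi(t_j^\pm)$. Then $t_j^\pm\asymp t^{2^{j-1}}$. Let $w_t=A^\top(q(t_j^\pm))_{j,\pm}$, and define $\tilde w_t$ in the same way with $t_1^+=2t$ and $t_1^-=t$.

The $x_0$ coordinate of both vectors is $\psi'(t)+\psi'(2t)$. For $1\le j<K$, the $x_j^\pm$ coordinate of both is
$$\psi(0)-\chi(t_j^\pm)+\psi'(t_{j+1}^\pm)=\psi(0)+\psi'(0).$$
The $x_K^\pm$ coordinates are $\psi(0)+\mathcal O(t^{2^K})$. This proves (i).

For (ii), put $x_0=1$ and $x_j^\pm=x_{j-1}^\pm/t_j^\pm$. Then $\|x\|\le Ct^{1-2^K}$ and
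$$\langle x,w_t-A^\top v\rangle=\sum_{j,\pm}x_j^\pm\big(\psi(t_j^\pm)-\langle v_j^\pm,a+t_j^\pm a'\rangle\big).$$
Every term is nonnegative and $x_1^+=1/t$. Hence $\langle v_1^+,a+ta'\rangle\ge\psi(t)-Cc_0t^2$, with $C$ independent of $c_0$. Subtract this from $\langle v_1^+,a+\frac54ta'\rangle\le\psi(\frac54t)$ and use convexity of $\psi$ to get
$$\langle v_1^+,a'\rangle\le\psi'(\tfrac54t)+Cc_0t.$$
The same argument for $\tilde v$, with the points $2t$ and $\frac74t$, gives
$$\langle\tilde v_1^+,a'\rangle\ge\psi'(\tfrac74t)-Cc_0t.$$
Since $\psi''(0)>0$, item (ii) follows for small $c_0$. ∎

### 3.2 The kinks lie on finitely many hyperplanes

**Proposition 3.2 (flat kinks)** *Suppose that for some $\nu>0$ every $\varphi$-model satisfies $\mathrm{EB}(\nu)$. Then every $\partial\varphi(u)$ is a polytope, and the following family of hyperplanes is finite:*
$$\mathcal H_\varphi:=\{u+(q-q')^\perp:\ u\in\mathbb R^d,\ [q,q']\text{ is an edge of }\partial\varphi(u)\}.$$

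*Proof.* Suppose $P=\partial\varphi(u)$ is not a polytope. Choose $K$ with $\nu2^K>1$, take $A$ from Lemma 3.1, and set every shift equal to $u$. By (1.1) and (1.2),
$$S_{\lambda w_t}=\{v\in P^{2K}:A^\top v=w_t\},$$
and likewise for $\tilde w_t$. Then (3.1) gives $c_0t\le Ct^{\nu2^K}$, which is false for small $t$.

Now let $E=[q,q']$ be an edge of $\partial\varphi(u)$, and let $H=u+(q-q')^\perp$. Let $\Sigma$ be the set where $\varphi$ is not differentiable. We claim that $\Sigma$ contains a nonempty relatively open subset of $H$.

Suppose not. Choose $h$ with $E=\operatorname{argmax}_{\partial\varphi(u)}\langle\cdot,h\rangle$, so that $h\perp q-q'$. There are points $u+t_jh_j\in H\setminus\Sigma$ with $t_j\downarrow0$ and $h_j\to h$. Their gradients $v_j$ satisfy $\langle v_j-q,h_j\rangle\ge0$ by monotonicity. So every cluster point of $(v_j)$ lies in $E$.

Take the one-block model with shift $u$, where $A$ is the orthogonal projection onto $(q-q')^\perp$. The centers $y_j=t_jh_j+\lambda Av_j$ converge to $y=\lambda Aq$. By (1.1) and (1.2), $S_{y_j}=\{v_j\}$ and $E\subseteq S_y$. Now (3.1) forces both $v_j\to q$ and $v_j\to q'$. This contradiction proves the claim.

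The set $\Sigma$ is semialgebraic with empty interior, so a nonzero polynomial vanishes on it. By the claim, this polynomial vanishes on each $H\in\mathcal H_\varphi$. It is therefore divisible by the equation of each $H$, and its degree bounds the size of $\mathcal H_\varphi$. ∎

### 3.3 The gradient is Hölder on each cell

**Definition 3.3 (pair property)** *The function $\varphi$ has the pair property of order $\nu\in(0,1]$ if every bounded set admits $C,\eta_0>0$ as follows. For $u_1,u_2$ in the set with $0<\eta:=\|u_1-u_2\|\le\eta_0$, and $v_i\in\partial\varphi(u_i)$, there are $\bar z$ and $\bar v_1,\bar v_2\in\partial\varphi(\bar z)$ with*
$$\|v_i-\bar v_i\|\le C\eta^\nu\quad(i=1,2),\qquad\sum_{i=1}^2\langle v_i-\bar v_i,u_i-\bar z\rangle\le C\eta^{1+\nu}.$$

**Lemma 3.4 (from pairs to cells)** *If the conclusion of Proposition 3.2 and the pair property of order $\nu$ hold, then $\varphi$ is cellwise $C^{1,\nu}$ with respect to $\mathcal H_\varphi$.*

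*Proof.* Let $\Gamma$ be a cell, $u\in\Gamma$ and $\bar z\in\mathbb R^d$. The function $\langle\cdot,u-\bar z\rangle$ has a unique maximizer on $\partial\varphi(\bar z)$. Otherwise it would be constant on an edge, and $u$ would lie on a hyperplane of $\mathcal H_\varphi$. Taking $\bar z=u$ shows that $\varphi$ is differentiable on $\Gamma$. For fixed $\bar z$ the maximizer is locally constant in $u$, so it is one vertex $q$ for all $u\in\Gamma$.

Call $u_1,u_2$ a *deep pair* if the open balls of radius $\eta=\|u_1-u_2\|$ around both points lie in $\Gamma$. For a deep pair with $0<\eta\le\eta_0$, take $\bar z,\bar v_i$ from Definition 3.3. Then
$$\langle v_i-\bar v_i,u_i-\bar z\rangle\underset{(1)}\ge\langle q-\bar v_i,u_i-\bar z\rangle\underset{(2)}\ge\eta\|q-\bar v_i\|.$$
Step (1) is monotonicity. Step (2) holds because $\langle q-\bar v_i,u-\bar z\rangle\ge0$ for all $u$ in the ball around $u_i$. It follows that $\|v_i-q\|\le C\eta^\nu$ for both $i$. Thus deep pairs in a bounded set satisfy
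$$\|\nabla\varphi(u_1)-\nabla\varphi(u_2)\|\le C\|u_1-u_2\|^\nu.\tag{3.2}$$
For $\eta>\eta_0$ this holds because the gradient is bounded.

Let $U$ be a nonempty intersection of $\Gamma$ with an open ball. Let $R$ be its diameter, and fix an open ball in $U$ with center $o$ and radius $r$. For $u\in U$ and $t\in(0,1]$, the open ball of radius $tr$ around $u(t):=(1-t)u+to$ lies in $U$.

Take $u,u'\in U$ with $0<\eta=\|u-u'\|\le r$. Put $\kappa=R/(R+r)$ and $t_j=\kappa^j\eta/r$. The pair $u(t_0),u'(t_0)$ is deep. So is each pair $u(t_j),u(t_{j+1})$, because its distance is at most
$$(1-\kappa)t_jR=t_{j+1}r=\kappa^{j+1}\eta.$$
The same holds for $u'$. Sum (3.2) along both chains, using continuity of $\nabla\varphi$ on $\Gamma$. This gives $\|\nabla\varphi(u)-\nabla\varphi(u')\|\le C\eta^\nu$. The case $\eta>r$ again follows from boundedness. ∎

*Proof of Theorem 1.8(ii).* Suppose every model satisfies $\mathrm{EB}(\nu)$. Take two blocks, zero shifts and $Ax=(x,x)$. Given $v_i\in\partial\varphi(u_i)$, let $v=(v_1,v_2)$ and $y=u_1+\lambda(v_1+v_2)$. Then $z_y(v)=u_1$, and $(0,u_2-u_1)\in\partial\Psi_y(v)$ by (1.1). So some $\bar v\in S_y$ has $\|v-\bar v\|\le C\|u_1-u_2\|^\nu$. With (1.2) and (1.4), this is the pair property of order $\nu$. Proposition 3.2 and Lemma 3.4 prove the converse.

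Now let $\nu(\varphi)>0$. By Proposition 2.4 and the argument just given, $\varphi$ is cellwise $C^{1,\nu}$ with respect to the same family $\mathcal H_\varphi$ for every $\nu\in(0,\nu(\varphi))$. On the intersection of a cell with a ball, the modulus of continuity of $\nabla\varphi$ is semialgebraic. By Fact 1.7(iii) it vanishes near $0$ or is asymptotic to $ct^a$. In the second case $a\ge\nu(\varphi)$. So the supremum is attained. ∎

Theorem 1.9(i) now follows from Theorem 1.8 and Proposition 2.5.

## 4 Lower bounds for the inner loop

### 4.1 A fast inner loop implies smoothness

**Proposition 4.1 (rate implies error bound)** *Let $0<\beta<1$. If a model has $J_Y(\epsilon)=\mathcal O(\epsilon^{-\beta})$ for every bounded $Y$, then it satisfies $\mathrm{EB}\big(\frac{1-\beta}{1+\beta}\big)$.*

*Proof.* Since $\Delta_y\le\mathbf G_y$, the hypothesis and Lemma 1.3(ii) give $\Delta_y(v^k)\le Ck^{-1/\beta}$ for all $k\ge1$. By Cauchy–Schwarz,
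$$\sum_{j=k}^{2k-1}\|s^j\|\le\big(2k\Delta_y(v^k)/\tau\big)^{1/2}\le Ck^{-\frac{1-\beta}{2\beta}}.$$
Sum this over $k,2k,4k,\dots$. If $e\in\partial\Psi_y(v^0)$, each of the first $k$ steps has length at most $\|e\|/\tau$. The iterates converge to a point of $S_y$, so
$$\operatorname{dist}(v^0|S_y)\le k\|e\|/\tau+Ck^{-\frac{1-\beta}{2\beta}}.$$
For $0<\|e\|\le1$, choose $k=\lceil\|e\|^{-2\beta/(1+\beta)}\rceil$. The other cases are immediate. ∎

A kink can make the duality gap comparable to the step length. This is the reason for the two formulas for $\theta$.

**Proposition 4.2 (the effect of a kink)** *Let $0<\beta<1$, and let $\varphi$ be nondifferentiable at some point. If every $\varphi$-model has $J_Y(\epsilon)=\mathcal O(\epsilon^{-\beta})$ for every bounded $Y$, then $\varphi$ has the pair property of order $1-\beta$.*

*Proof.* Choose $u_0$, $a$ and $h\ne0$ with $a\pm h\in\partial\varphi(u_0)$. Consider the model with $d+2$ blocks given by
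$$\omega(A(x_1,x_2))=\varphi(x_1)+\varphi(x_2)+\sum_{l=1}^d\varphi\big(u_0+(x_1-x_2)_l\,h\big).$$
Call the last $d$ blocks the *kink blocks*. Given $v_i\in\partial\varphi(u_i)$ and $\eta=\|u_1-u_2\|$, run dual ISTA with
$$v^0=(v_1,v_2,a,\dots,a),\qquad y=(u_1,u_1)+\lambda A^\top v^0.$$
These centers are bounded when $u_1$ is. By (1.1), $e=(0,u_2-u_1,0,\dots,0)\in\partial\Psi_y(v^0)$. Hence $\|s^0\|\le\eta/\tau$.

*The gap controls the step.* Let $t^j\in\mathbb R^d$ be the first component of $z_y(v^j)$ minus the second. Then $\|t^j\|\le C\|v^j-v^0\|$. Fix $r_0\in(0,\|h\|/2]$ so that $\|v^j-v^0\|\le r_0$ implies $\|t^j\|\le\tau/2$. Call $j$ *good* if $v^0,\dots,v^j$ all lie within $r_0$ of $v^0$.

The conjugate of $\varphi(u_0+\cdot)$ is minimized on $\partial\varphi(u_0)$. So its proximal map fixes every point of $[a-h,a+h]$. By induction, for good $j$ the $l$-th kink block of $v^j$ is $a+\mu_l^jh$ with $|\mu^j_l|\le\frac12$, and that of $s^j$ is $t_l^jh/\tau$.

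The gap $\mathbf G_y(v^j)$ is a sum of nonnegative terms, one for each block. The term of the $l$-th kink block is
$$\varphi(u_0+t_l^jh)-\varphi(u_0)-t_l^j\langle a+\mu_l^jh,h\rangle\ \ge\ (|t_l^j|-\mu_l^jt_l^j)\|h\|^2\ \ge\ \tfrac12|t_l^j|\,\|h\|^2 .$$
So the kink blocks of $s^j$ have norm at most $C\mathbf G_y(v^j)$. The first two blocks of $s^j$ differ from $A^\top s^j$ by a linear function of the kink blocks. Therefore
$$\|s^j\|\le C_0\big(\mathbf G_y(v^j)+\|A^\top s^j\|\big)\qquad\text{for good }j.\tag{4.1}$$

*The path is short.* Suppose $\|s^k\|\le r$, with $r$ small. The hypothesis, applied from $v^k$, gives $j\in[k,k+Cr^{-\beta}]$ with $\mathbf G_y(v^j)\le r/(4C_0)$. The path from $v^k$ to $v^{j+1}$ has length at most $Cr^{1-\beta}$.

If $j$ is good, (4.1) shows that either $\|s^j\|\le r/2$ or $\|A^\top s^j\|\ge r/(4C_0)$. In both cases Lemma 1.3(i) gives $\|s^{j+1}\|\le\kappa r$ for a fixed $\kappa\in(0,1)$.

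Apply this repeatedly with $r=\kappa^i\eta/\tau$, $i=0,1,\dots$. The length bounds sum to at most $C_1\eta^{1-\beta}$, which is at most $r_0$ for small $\eta$. By induction on $i$, every index is good. The limit $\bar v\in S_y$ thus satisfies $\|\bar v-v^0\|\le C_1\eta^{1-\beta}$.

Finally, $s^j\to0$ forces $t^j\to0$. So the primal solution has the form $(\bar z,\bar z)$, and $\bar v_1,\bar v_2\in\partial\varphi(\bar z)$. Apply (1.4) with $u=(u_1,u_2,0,\dots,0)$ and $\bar u=(\bar z,\bar z,0,\dots,0)$ to obtain the second inequality of Definition 3.3. ∎

*Proof of Theorem 1.9(ii).* Suppose $0<\beta<\theta$, and that all models have $J_Y(\epsilon)=\mathcal O(\epsilon^{-\beta})$ for all bounded $Y$. Proposition 4.1 and Theorem 1.8 give $\nu(\varphi)\ge\frac{1-\beta}{1+\beta}$. For differentiable $\varphi$ this says $\theta\le\beta$, a contradiction.

For nondifferentiable $\varphi$, Proposition 4.1 supplies the hypothesis of Proposition 3.2. Proposition 4.2 and Lemma 3.4 then give $\nu(\varphi)\ge1-\beta$. Again $\theta\le\beta$. ∎

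### 4.2 Non-polyhedral norms are slow from every initial point

**Theorem 4.3 (arbitrary initial point)** *Let $\varphi$ be a non-polyhedral semialgebraic norm, and let $K\ge1$. There are a $\varphi$-model with $2K$ blocks and zero shifts, a bounded set $Y$ and $c>0$ with the following property. For each small $\epsilon$ there are $y,\tilde y\in Y$ with $\|y-\tilde y\|\le C\sqrt\epsilon$ such that, for every $v^0\in\operatorname{dom}\omega^\star$,*
$$\max\{J(\epsilon;y,v^0),\,J(\epsilon;\tilde y,v^0)\}\ \ge\ c\,\epsilon^{-(1-2^{-K})}.$$

*Proof.* Apply Lemma 3.1 to the dual unit ball $P$. Define $t$ by $\epsilon=\frac\lambda2c_0^2t^{2^{K+1}}$, and let $y=\lambda w_t$ and $\tilde y=\lambda\tilde w_t$. Here $\omega^\star$ is the indicator of $P^{2K}$. On this set $\Delta_y(v)=\frac\lambda2\|A^\top v-w_t\|^2$, and likewise for $\tilde y$.

Let $j$ be the larger stopping time, and continue both runs to time $j$. Dual values do not increase, so both are within $\epsilon$ of their minima. Then
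$$c_0^2t^2\underset{(1)}\le\|v^j-\tilde v^j\|^2\underset{(2)}\le\frac j{\lambda\tau}\|y-\tilde y\|^2\le Cj\,t^{2^{K+1}}.$$
Step (1) is Lemma 3.1(ii). Step (2) is Lemma 1.3(i) with a common initial point. Solving for $j$ proves the claim. ∎

In particular, the run at $y$ is this slow even when it starts from an exact dual solution for the nearby center $\tilde y$.

## 5 Total complexity of the algorithm

We use the method of [1, Definition 2.1] with $B_k=L$ and $\rho_k=0$. The index in the tolerance is shifted by one so that it is defined at $k=0$.

**Definition 5.1 (outer loop)** *Fix $\mathcal E_0>0$ and $p>1$. Let $\alpha_0=1$, and let $\alpha_k\in(0,1)$ solve $\alpha_k^2=(1-\alpha_k)\alpha_{k-1}^2$ for $k\geq1$. Put $\epsilon_k=\mathcal E_0\alpha_k^2(k+1)^{-p}$. Starting from $x_{-1}=\check x_{-1}=0$, let*
$$\begin{aligned}\hat x_k&=\alpha_k\check x_{k-1}+(1-\alpha_k)x_{k-1},& y_k&=\hat x_k-\lambda\nabla f(\hat x_k),\\ x_k&=z_{y_k}(v),&\check x_k&=x_{k-1}+\alpha_k^{-1}(x_k-x_{k-1}).\end{aligned}$$
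*Here $v$ is the output of dual ISTA with center $y_k$, tolerance $\epsilon_k$ and a fixed initial point $v^0$.*

*Call $f$ admissible if it is convex with $L$-Lipschitz gradient and $F$ has a minimizer of norm at most $R$. The cost of a run is its number of inner and outer iterations until $F(x_k)-\min F\le\varepsilon$. Let $T_R(\varepsilon)$ be the supremum of this cost over admissible $f$ and over $v^0$.*

It is standard that $\frac1{k+1}\le\alpha_k\le\frac2{k+2}$. Hence $\epsilon_k\asymp(k+1)^{-2-p}$.

**Theorem 5.2 (exact total exponent)** *Let $\varphi$ be convex, Lipschitz and semialgebraic, let $\theta=\theta(\varphi)$, and consider the method of Definition 5.1.*

(i) *For every $\varphi$-model and every $R$,*
$$T_R(\varepsilon)=\begin{cases}\mathcal O\big(\varepsilon^{-1/2}\ln(1/\varepsilon)\big)&\text{if }\theta=0,\\ \mathcal O\big(\varepsilon^{-\frac12-(1+\frac p2)\theta}\big)&\text{if }\theta>0.\end{cases}$$

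(ii) *For every $\beta\in(0,\theta)$ there are a $\varphi$-model and $R$ with*
$$\limsup_{\varepsilon\downarrow0}\ \varepsilon^{\frac12+(1+\frac p2)\beta}\,T_R(\varepsilon)=\infty.$$

(iii) *Let $\varphi$ be a non-polyhedral norm and $\beta=1-2^{-K}$ with $K\geq1$. There are a $\varphi$-model, $R$ and $c>0$ such that, for every small $\varepsilon$ and every $v^0$, some admissible $f$ has cost at least $c\,\varepsilon^{-\frac12-(1+\frac p2)\beta}$. If each inner loop instead starts from the previous dual output, the cost for this $f$ is at least $c\,\varepsilon^{-(1+\frac p2)\beta}$.*

*Proof.* For (i) we recall the outer estimate of [1, 15]. The stopping rule makes $L(y_k-x_k)=A^\top v$ an $\epsilon_k$-subgradient of $\omega\circ A$ at $x_k$. Convexity and smoothness of $f$ then give, for all $z$,
$$F(x_k)+\tfrac L2\|z-x_k\|^2\le F(z)+\tfrac L2\|z-\hat x_k\|^2+\epsilon_k.$$
Let $\bar x$ be a minimizer with $\|\bar x\|\le R$. Take $z=\alpha_k\bar x+(1-\alpha_k)x_{k-1}$, divide by $\alpha_k^2$ and sum:
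$$\alpha_k^{-2}\big(F(x_k)-F(\bar x)\big)+\tfrac L2\|\bar x-\check x_k\|^2\le\tfrac L2R^2+\mathcal E_0\sum_{i\ge1}i^{-p}.$$
So $\mathcal O(\varepsilon^{-1/2})$ outer iterations suffice, and their tolerances are at least $c\varepsilon^{1+p/2}$.

The same estimate bounds the points $\check x_k$, and hence their convex combinations $x_k$ and $\hat x_k$. Optimality gives $\|\nabla f(\bar x)\|\le M\|A\|$. So all centers lie in a bounded set independent of $f$, and Theorem 1.9(i) proves (i).

For the lower bounds, take the model and the set $Y$ from Theorem 1.9(ii) or Theorem 4.3. Append a zero column to $A$, with a new scalar variable $\xi$. This does not affect the inner loop. For $y\in Y$ and $\varepsilon\le L/(12k_0^2)$, where $k_0$ is a positive integer, let
$$f(x,\xi)=\tfrac L2\|x-y\|^2+3\varepsilon\sqrt{1+(\xi-2)^2}.$$
This function is admissible for an $R$ independent of $y$ and $\varepsilon$. Every center $y_k$ has $x$-component $y$.

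For $k\ge1$ we have $\hat x_k-x_{k-1}=\alpha_k(\alpha_{k-1}^{-1}-1)(x_{k-1}-x_{k-2})$, with a coefficient in $[0,1]$. Since $|\partial f/\partial\xi|\le3\varepsilon$, the $\xi$-components of the iterates satisfy
$$|\xi_k-\xi_{k-1}|\le3\lambda\varepsilon(k+1),\qquad|\xi_k|\le3\lambda\varepsilon(k+1)^2.$$
For $k<2k_0$ this gives $|\xi_k|\le1$, and so $F(x_k)-\min F\ge3(\sqrt2-1)\varepsilon>\varepsilon$. The run therefore includes the iterations $k_0\le k<2k_0$, and its cost is at least
$$k_0\,J(\epsilon_{k_0};y,v^0).\tag{5.1}$$

For (ii), given a small $\epsilon$, let $k_0$ be the first index with $\epsilon_{k_0}\le\epsilon$, and put $\varepsilon=L/(12k_0^2)$. Then $\epsilon\asymp\varepsilon^{1+p/2}$, and (5.1) gives $T_R(\varepsilon)\ge c\,\varepsilon^{-1/2}J_Y(\epsilon)$. Apply Theorem 1.9(ii).

For (iii), given $\varepsilon$, let $k_0=\lfloor\sqrt{L/(12\varepsilon)}\rfloor$. Choose $y$ as the slower center in Theorem 4.3 for $\epsilon_{k_0}$ and $v^0$, and use (5.1). With warm starts, the inner loops join into one ISTA run with center $y$. That run has at least $J(\epsilon_{k_0};y,v^0)$ steps. ∎

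**Corollary 5.3 (the limit of the near optimal rate)** *Let $\varphi$ be convex, Lipschitz and semialgebraic. Then $T_R(\varepsilon)=\mathcal O(\varepsilon^{-1/2}\ln(1/\varepsilon))$ for all $\varphi$-models and all $R$ if and only if $\varphi$ is cellwise $C^{1,1}$. Otherwise, for some model, some $R$ and some $c>0$, it is not even $\mathcal O(\varepsilon^{-1/2-c})$.*

*Proof.* By Theorem 1.8(ii), $\theta(\varphi)=0$ exactly when $\varphi$ is cellwise $C^{1,1}$. Apply Theorem 5.2. ∎

**Remark 5.4** Theorem 1.8 does not depend on any algorithm. The complexity lower bounds concern the dual ISTA inner loop of [1], and those of this section also use a constant step and $\rho_k=0$. They do not exclude faster methods built on other inner solvers.
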